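# Where Attention Gradients Explode: A Finite-Width Recurrence and Sharp Thresholds for Query–Key Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a randomly initialized softmax attention layer amplifies gradients. A recent gradient-norm recurrence describes this amplification at infinite width, assuming symmetric tokens, independent copies of reused weights, and orthogonal gradient paths. We prove a recurrence without these three assumptions, at finite width, for every mask and every sequence length $T$. In the symmetric case its relative error is of order $(1+\gamma)^2/\min(d,d_h)$, where $\gamma$ is the logit variance and $d,d_h$ are the model and head dimensions. This rate is optimal. We then locate the onset of explosion. If both tokens and upstream gradients are positively correlated, the expected gain diverges exactly when $\gamma\to\infty$, and it grows as an explicit power of $T$ at $\gamma=\lambda\ln T$ for every $\lambda>0$. If either correlation is zero, the threshold is $\sqrt\gamma=\sqrt{2\ln T}-\sqrt{\ln\ln T}$. We also prove a closed recurrence for deep Pre-Norm stacks, and show that the decoupled formula for key-weight gradients can be too small by a factor of order $T/d_h$.

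## 1 Introduction

The scale of the query and key (QK) weights decides how sharply attention selects tokens, and large scales can destabilize training (Zhai et al., 2023). At initialization, an attention row concentrates on a few keys once the logit variance $\gamma$ exceeds $2\ln T$ (Giorlandino & Goldt, 2026). This leaves a question about the backward pass: *at what QK scale do the gradients of an actual attention layer begin to explode?*

The closest answer is due to Anonymous (2026); other related work is discussed in Appendix A. Their Theorem 3.3 expresses gradient norms through two attention statistics. It takes the width to infinity at fixed $T$ and assumes that all token pairs have the same correlation. It also replaces reused weights by independent copies and discards cross terms between gradient paths. Their Theorem 4.1 then implies that the resulting gain is $\Omega(\ln T)$ at $\gamma=\lambda\ln T$ with $\lambda>2$.

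We first prove the recurrence for the layer itself (Theorem 3.1). The result allows arbitrary token correlations and masks, including the causal mask. Its error is controlled uniformly in $T$, so the sequence may be much longer than the head dimension. For a single layer we treat the upstream gradient as given. For a deep Pre-Norm stack we also account for the dependence of intermediate gradients on the weights (Theorem 3.3).

We then show that explosion comes before concentration (Theorem 4.2). With positively correlated tokens and gradients, the gain is polynomial in $T$ for every $\lambda>0$, and we find its exponent and leading constant. With either correlation equal to zero, the transition lies below $2\ln T$ by an unbounded amount, and we compute its limiting profile.

Finally, we show that decoupling can fail. For key-weight gradients, the term it omits can dominate when $T\gg d_h$ (Proposition 5.1).

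## 2 Preliminaries

**Attention and initialization.** Let $X\in\mathbb R^{T\times d}$ hold the tokens as rows. The matrices $W_Q,W_K\in\mathbb R^{d\times d_h}$ and $W_V\in\mathbb R^{d\times d}$ have independent centered Gaussian entries with positive variances $\sigma_Q^2/d$, $\sigma_K^2/d$ and $\sigma_V^2/d$. Set

$$G=XW_Q(XW_K)^\top/\sqrt{d_h},\qquad A=\operatorname{softmax}(G),\qquad \operatorname{Att}(X)=AXW_V .$$

The softmax in each row runs over a prescribed nonempty set of visible keys. The other entries of $A$ are zero. Write $J_t=\operatorname{Diag}(A_t)-A_t^\top A_t$.

The input $X$ and the upstream gradient $Y\in\mathbb R^{T\times d}$ are deterministic. Random ones that are independent of the layer are covered by conditioning. Dots on $X$ and on the weights denote gradients of $\langle Y,\operatorname{Att}(X)\rangle$. We write $\dot r_{\rm in}=\mathbb E\|\dot X\|^2/(Td)$, and $\dot r_W$ for the expected mean squared entry of $\dot W$. Matrix norms and inner products are Frobenius unless marked otherwise.

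**Token and gradient geometry.** We require only that the tokens have a common norm, $\|X_t\|^2=dr>0$, as they do after RMSNorm. Put

$$x_t=X_t^\top/\sqrt{dr},\qquad \Sigma_{tu}=\langle x_t,x_u\rangle,\qquad \dot\Sigma=YY^\top/d,\qquad \beta=\sigma_Q\sigma_Kr .$$

The *symmetric case* is the setting of Anonymous (2026). There is no mask, and $\Sigma_{tu}=c$, $\dot\Sigma_{tt}=\dot r>0$ and $\dot\Sigma_{tu}=\dot r\dot c$ for $t\ne u$. The effective logit variance is then $\gamma=\beta^2(1-c)$.

**Attention overlap statistics.** Let $\mathbb E_\infty$ denote expectation for centered Gaussian logits with $\mathbb E_\infty G_{ts}G_{uv}=\beta^2\Sigma_{tu}\Sigma_{sv}$. Define

$$U_{tu}=\mathbb E_\infty\langle A_t,A_u\rangle,\qquad N_{tu}=\mathbb E_\infty\operatorname{tr}(J_t\Sigma J_u\Sigma),$$

$$H_{tu}=\mathbb E_\infty\operatorname{tr}(J_t\Sigma J_u)=\mathbb E_\infty\sum_{s,v,w}A_{ts}A_{us}A_{tv}A_{uw}\langle x_s-x_v,x_s-x_w\rangle .\tag{1}$$

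Let $H^+_{tu}$ be the last expression with each inner product replaced by its absolute value. Then $H^+_{tu}\le4U_{tu}$.

For the symmetric case, take i.i.d. pairs $(z_i,z_i')_{i\le T}$ of standard Gaussians with correlation $\rho$. Let $a=\operatorname{softmax}(\sqrt\gamma z)$ and $a'=\operatorname{softmax}(\sqrt\gamma z')$. Following Anonymous (2026), set

$$\mathrm U_{\gamma,\rho}=\mathbb E\langle a,a'\rangle,\qquad \mathrm J_{\gamma,\rho}=\mathbb E\langle \operatorname{Diag}(a)-aa^\top,\operatorname{Diag}(a')-a'a'^\top\rangle .$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

## 3 The Recurrence: Attention Gradients at Finite Width

The value, key and query paths give the three terms of

$$\mathcal R=\frac{\sigma_V^2}{T}\sum_{t,u}\dot\Sigma_{tu}\Big[U_{tu}+\beta^2\Sigma_{tu}H_{tu}+\beta^2\delta_{tu}N_{tt}\Big].$$

Let $\mathcal R^+$ be the same sum with $|\dot\Sigma_{tu}|$, $|\Sigma_{tu}|$ and $H^+_{tu}$ in place of the displayed factors $\dot\Sigma_{tu}$, $\Sigma_{tu}$ and $H_{tu}$. Set

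$$\varepsilon=\frac{(1+\beta^2)^2}{\min(d,d_h)} .$$

**Theorem 3.1 (Finite-width gradient recurrence, proof in Appendix C.2).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. For every $T$, every mask, every input with tokens of equal norm and every $Y$, if $\varepsilon\le\varepsilon_0$ then*

$$|\dot r_{\rm in}-\mathcal R|\le C\varepsilon\,\mathcal R^+ .$$

This is a relative error bound whenever $\mathcal R^+=\mathcal R$. That holds if $\Sigma$ and $\dot\Sigma$ have nonnegative entries and no three tokens form an obtuse triangle. Arbitrary token correlations in $[0,1/2]$ qualify, and they allow $T$ to be exponentially large in $d$.

In the symmetric case, $\mathcal R=\sigma_V^2\dot r\,\chi_\infty$, where

$$\chi_\infty=\mathrm U_{\gamma,1}+(2-c)\gamma\mathrm J_{\gamma,1}+(T-1)\dot c\,\big(\mathrm U_{\gamma,c}+c\gamma\mathrm J_{\gamma,c}\big).\tag{2}$$

This is Eq. (10) of Anonymous (2026), which therefore follows from Theorem 3.1 by letting $d,d_h\to\infty$. Write $\chi=\dot r_{\rm in}/(\sigma_V^2\dot r)$ for the normalized gain of the actual layer.

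**Corollary 3.2 (Optimal relative error).** *In the symmetric case with $0\le c<1$, $\dot c\ge0$ and $\varepsilon\le\varepsilon_0$, we have $|\chi/\chi_\infty-1|\le C\varepsilon$.*

*The rate cannot be improved. Fix $c=0$, $\dot c=1$, $\gamma\ge1$ and $d_h\ge(1+\gamma)^2/\varepsilon_0$. As $T\to\infty$ with $d\ge T$,*

$$\liminf\ \chi/\chi_\infty\ \ge\ 1+\frac{\gamma^2}{2d_h}.$$

**Composition through a Pre-Norm stack.** Inside a network, the gradient reaching a layer depends on that layer's weights. The next result keeps this dependence. Consider independent layers

$$X^{k+1}=X^k+L^{-1/2}\operatorname{Att}_k(\operatorname{Norm}(X^k)),\qquad 0\le k<L .$$

Here Norm rescales each row to norm $\sqrt d$, so $\beta=\sigma_Q\sigma_K$. Let $X^0$ and $Y$ be deterministic, and let $\dot X^k$ be the exact gradient of $\langle Y,X^L\rangle$ with respect to $X^k$. With $\circ$ the entrywise product, define

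$$\mathcal B_\Sigma(\dot R)=\sigma_V^2\,\mathbb E_\infty\Big[A^\top\dot RA+\beta^2\sum_{t,u}\dot R_{tu}\Sigma_{tu}J_t\Sigma J_u\Big]+\sigma_V^2\beta^2\,\dot R\circ N .$$

Note that $\operatorname{tr}\mathcal B_\Sigma(\dot\Sigma)=T\mathcal R$.

**Theorem 3.3 (Closed recurrence through depth, proof in Appendix C.3).** *Fix $T$, the mask and the initialization scales, and let $d,d_h,L\to\infty$ at arbitrary relative rates. Suppose that $X^0X^{0\top}/d\to R_0$, where $R_0$ has positive diagonal, and that $YY^\top/d\to\dot R_1$. Then for $\tau\in[0,1]$ and $k=\lfloor\tau L\rfloor$,*

$$X^kX^{k\top}/d\to R(\tau),\qquad \dot X^k\dot X^{k\top}/d\to\dot R(\tau)\qquad\text{in probability}.$$

*With $D=\operatorname{Diag}(R_{tt}^{-1/2})$ and $\Sigma=DRD$, the limits solve*

$$R'=\sigma_V^2\,\mathbb E_\infty[A\Sigma A^\top],\quad R(0)=R_0;\qquad -\dot R'=D\,\mathcal B_\Sigma(\dot R)\,D,\quad \dot R(1)=\dot R_1 .\tag{3}$$

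Without a mask, these equations commute with permutations of the tokens. Symmetric boundary data therefore give symmetric geometry at every depth. Taking the trace then gives $-\dot r'=\sigma_V^2\chi_\infty\dot r/r$, where $r=R_{tt}$. This is the continuous form of the block recurrence in Eq. (13) of Anonymous (2026). Equation (3) also determines the gradient correlation $\dot c$, which that recurrence takes as an input.

## 4 The Backward Transition: Explosion Before Concentration

The cross-row terms in (2) carry a factor $T-1$, so we need the precise rate at which the overlaps vanish. For $\lambda>0$ and $0<\rho<1$, define

$$\psi(\lambda,\rho)=\begin{cases}\lambda\rho,&\lambda\le\frac2{1+2\rho},\\[1mm] 2-\dfrac{(2+\lambda)^2}{4\lambda(1+\rho)},&\frac2{1+2\rho}\le\lambda\le2,\\[2mm] \dfrac{2\rho}{1+\rho},&\lambda\ge2,\end{cases}\qquad\quad \vartheta=\begin{cases}\frac12+\frac1\lambda,&\lambda\le2,\\[1mm] \sqrt{2/\lambda},&\lambda\ge2.\end{cases}$$

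The function $\psi$ is continuous and nondecreasing in $\lambda$, and $0<\psi<1$. Also put

$$x=\sqrt{2\ln T}-\sqrt\gamma,\qquad \omega_T=\tfrac12\big(\ln\ln T-\max(x,0)^2\big).$$

**Theorem 4.1 (Sharp overlap asymptotics, proof in Appendix D.2).** *Let $T\to\infty$ with $0<\gamma=O(\ln T)$.*

*(a) If $\rho=\rho_T\in[0,1]$ and $\limsup\,(1+2\rho)\gamma/\ln T<2$, then $\mathrm U_{\gamma,\rho}\sim\mathrm J_{\gamma,\rho}\sim e^{\rho\gamma}/T$.*

*(b) Fix $\rho\in(0,1)$ and $\lambda$, and let $\gamma=\lambda\ln T$. At $\lambda=2/(1+2\rho)$, the conclusion of (a) holds with the extra factor $\frac14+\frac{\arcsin\rho}{2\pi}$. For larger $\lambda$, put $\nu=1/(1+\rho)$ and $\theta=\nu\vartheta\in(0,1)$. Then*

$$T\,\mathrm U_{\gamma,\rho}\sim\frac{\pi K^2}{2\lambda\sqrt{1-\rho^2}\,\sin^2(\pi\theta)}\,\frac{T^{\psi(\lambda,\rho)}}{\ln T},\qquad \mathrm J_{\gamma,\rho}\sim\theta^2\,\mathrm U_{\gamma,\rho},$$

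*where $K=1$ for $\lambda<2$, $K=2^\theta$ for $\lambda=2$, and*

$$K=\frac{\Gamma(1+\nu)}{\Gamma(1+\theta)}\left(\frac{\sqrt{4\pi\ln T}}{\Gamma(1-\vartheta)}\right)^{\nu}\quad\text{for }\lambda>2 .$$

*(c) If $\gamma/\ln T\to\lambda>0$ and $\rho_T\to\rho\in(0,1)$, then $T\,\mathrm U_{\gamma,\rho_T}=T^{\psi(\lambda,\rho)+o(1)}$.*

*(d) If $\gamma\sim2\ln T$ and $x\le(2\ln T)^{1/8}$, then*

$$\mathrm U_{\gamma,1}\sim3\,\mathrm J_{\gamma,1}\sim\frac{\phi(x)}{\Phi(x)\sqrt{2\ln T}} .$$

*(e) If $\omega_T\to\omega\in[-\infty,\infty]$, then $\gamma\mathrm J_{\gamma,1}\to e^\omega/(3\sqrt\pi)$. If $\omega<\infty$, then also $\mathrm U_{\gamma,1}\to0$.*

Because the error in Corollary 3.2 is relative, these asymptotics pass to the actual layer.

**Theorem 4.2 (Onset of explosion, proof in Appendix D.3).** *Consider the symmetric case with fixed $c\in[0,1)$ and $\dot c\in[0,1]$. Let $T\to\infty$ with $0<\gamma=O(\ln T)$ and $(1+\gamma)^2/d_h\to0$.*

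*(i) Suppose $c\dot c>0$. Then $\chi\to\infty$ if and only if $\gamma\to\infty$. If $\limsup\,(1+2c)\gamma/\ln T<2$, then*

$$\chi\sim\dot c\,(1+c\gamma)\,e^{c\gamma}.\tag{4}$$

*If $\gamma=\lambda\ln T$ with any fixed $\lambda>0$, then*

$$\chi\sim c\,\dot c\,\gamma\,T\,\mathrm J_{\gamma,c}=T^{\psi(\lambda,c)+o(1)},$$

*with the exact prefactor given by Theorem 4.1(a) and (b).*

*(ii) Suppose $c\dot c=0$. Then $\chi\to\infty$ if and only if $\omega_T\to\infty$. If $\omega_T\to\omega\in[-\infty,\infty)$, then*

$$\chi\to\dot c+\frac{(2-c)\,e^{\omega}}{3\sqrt\pi}.$$

The mechanism in (i) is that correlated queries prefer the same keys. Each row can be diffuse while some columns of $A$ have very large sums. Correlated upstream gradients add coherently along those columns.

Residual scaling does not remove this effect.

**Corollary 4.3 (Explosion in the stack).** *In (3), take no mask and symmetric boundary data, with fixed $r(0)>0$, $c(0)\in(0,1)$, $\dot c(1)>0$ and $\sigma_V$. Let $\beta^2(1-c(0))=\lambda\ln T$ with fixed $\lambda>0$. Then, as $T\to\infty$,*

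$$\dot r(0)/\dot r(1)\ge T^{\psi(\lambda,c(0))-o(1)} .$$

### 4.1 Revising the upper reference

Take $r=1$ and $\sigma_Q=\sigma_K=\sigma_{qk}$. Anonymous (2026) propose $(2\ln T)^{1/4}$ as an upper reference for weakly correlated inputs. At $c=0$, Theorem 4.2(ii) shows that the gain already diverges at that scale. The transition is at

$$\sigma_{qk}=\Big(\sqrt{2\ln T}-\sqrt{\ln\ln T}\Big)^{1/2}.$$

At $T=4096$, this asymptotic expression equals $1.62$, compared with $2.02$ for the earlier reference.

We can also say how weak the correlation must be. The proof of (4) allows $c=c_T\to0$. For fixed $\dot c>0$ and $\gamma=\lambda\ln T$ with $0<\lambda<2$, the gain is therefore bounded exactly when $c=O(1/\ln T)$. For fixed $c,\dot c>0$, bounded gain requires bounded $\gamma$.

## 5 Weight Gradients: Where Decoupling Fails

Equation (11) of Anonymous (2026) gives the query and key weight-gradient moments as $\sigma_K^2\mathcal W$ and $\sigma_Q^2\mathcal W$, where

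$$\mathcal W=\frac d{d_h}\sigma_V^2r^3(1-c)^2\,T\big[\mathrm J_{\gamma,1}+(T-1)c\dot c\,\mathrm J_{\gamma,c}\big]\dot r .$$

Their query and value formulas turn out to hold uniformly in $T$. Their key formula holds in the limit they take, but not uniformly.

**Proposition 5.1 (Weight gradients, proof in Appendix C.2).** *In the symmetric case with $0\le c<1$, $\dot c\ge0$ and $\varepsilon\le\varepsilon_0$, the following hold with absolute implied constants:*

$$\begin{aligned}\dot r_{W_Q}&=(1+O(\varepsilon))\,\sigma_K^2\mathcal W,\\ \dot r_{W_K}&=\Big(1+O\big(\varepsilon+\tfrac{\beta^2}{d_h}\min\{T\dot c,1/c\}\big)\Big)\,\sigma_Q^2\mathcal W,\\ \dot r_{W_V}&=(1+O(\varepsilon))\,rT\big[(1-c)(\mathrm U_{\gamma,1}+(T-1)\dot c\,\mathrm U_{\gamma,c})+c\,(1+(T-1)\dot c)\big]\dot r .\end{aligned}$$

*If $c=0$, $\sigma_Q=\sigma_K$, $\gamma>0$ is fixed, and $T,d_h\to\infty$, then*

$$\frac{\dot r_{W_K}}{\dot r_{W_Q}}\sim1+\dot c\,\gamma e^{-\gamma}\,\frac T{d_h}.\tag{5}$$

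The decoupled formulas give the ratio one. The extra term arises because the queries that attend to a key are slightly aligned with it, and this bias accumulates over $T$ queries.

## 6 Conclusion and Discussion

The input-gradient recurrence holds for actual attention layers, with an optimal error bound that does not grow with sequence length. Its asymptotics show that the expected gain can explode while attention rows are still diffuse.

The results concern one head at initialization. The single-layer statements are about expected squared norms, which may exceed typical values. The sharp thresholds use the symmetric geometry, which requires $d\ge T$; Theorem 3.1 does not. Theorem 3.3 keeps $T$ fixed and takes the gradient at the top of the stack as given. A version of it that is uniform in $T$ remains open.

## A Additional Related Works

**Backward propagation.** Noci et al. (2022), Kedia et al. (2024) and Alekseev (2026) compute gradient moments with uniform attention. Dinan et al. (2023) give wide-limit expressions for nonuniform attention, and S. Chen et al. (2026) treat identity projections. Formula (2), the weight formulas and the statistics $\mathrm U,\mathrm J$ are due to Anonymous (2026). Y. Chen et al. (2026) relate heavy attention columns to large gradients and give deterministic bounds that distinguish keys from queries.

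**Width and depth limits.** Zhu & Li (2027) obtain forward infinite-width laws at fixed length and depth. Hayou & Yang (2023) prove a joint width and depth limit for the forward covariance of residual networks, and Yao et al. (2025) study forward–backward coupling in such networks. The preprint *Beyond Stability* (2026) derives a backward moment recursion for Transformers by Tensor Programs. Theorem 3.3 concerns the scaling in which the logits stay random and the QK paths contribute at leading order.

**Sequence length and overlaps.** The limit laws in Lemma D.1 are classical at fixed $\lambda$ (Bovier et al., 2002; Ben Arous et al., 2005). We include a proof because we need varying parameters and negative moments. Monthus & Garel (2007) obtain the order $(\ln T)^{-1/2}$ of the critical self-overlap from scaling arguments and numerics; Theorem 4.1(d) proves the crossover with its constant. Yang (2026) studies row overlaps for Gaussian tokens in fixed dimension and uses the hypercontractive upper bound $T^{-(1-\rho)/(1+\rho)}$. That exponent matches the last branch of $\psi$. It appeared earlier for hard maxima in Andoni et al. (2015).

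## B Anatomy of the Argument

A central limit theorem for the logits gives additive errors. Those are too large here, because overlaps as small as $1/T$ are multiplied by $T$. We get multiplicative errors in three steps.

First, a squared gradient norm involves only two attention rows at a time. Given their queries, these rows have exactly Gaussian logits. The head dimension enters their law through one Wishart matrix of size at most $2\times2$.

Second, the derivatives of a product of softmax entries, summed over all coordinates, are bounded by a constant times the product itself. Gaussian interpolation then gives relative errors that do not depend on $T$.

Third, reused weights are handled by conditioning and Gaussian integration by parts. Equal token norms make the resulting third moments controllable by the attention covariance.

For the stack, we propagate a random tangent vector forward. Unlike a backward gradient, it is exactly independent of the layer it enters.

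## C Proofs for Gradients at Finite Width

In C.1 and C.2, put $m=d_h$ and $\kappa=1+\beta^2$. The constants in $C$, $O(\cdot)$ and $\lesssim$ are absolute unless stated otherwise.

### C.1 Exact Gradient Expressions

Write $W_Q=\sigma_QZ_Q/\sqrt d$, $W_K=\sigma_KZ_K/\sqrt d$ and $M=Z_KZ_Q^\top/\sqrt m$. Then $G_{ts}=\beta x_s^\top Mx_t$. The mean and covariance of the tokens under row $t$ are

$$\mu_t=\sum_sA_{ts}x_s,\qquad \Lambda_t=\sum_sA_{ts}(x_s-\mu_t)(x_s-\mu_t)^\top=\frac12\sum_{s,v}A_{ts}A_{tv}(x_s-x_v)(x_s-x_v)^\top .\tag{6}$$

Thus $\langle\Lambda_t,\Lambda_u\rangle=\operatorname{tr}(J_t\Sigma J_u\Sigma)$ is a polynomial of degree four in $A$ with nonnegative coefficients. Differentiation gives

$$\frac{\partial\mu_t}{\partial x_s}=\underbrace{A_{ts}I_d}_{V}+\underbrace{\beta A_{ts}(x_s-\mu_t)(Mx_t)^\top}_{K}+\underbrace{\delta_{ts}\,\beta\Lambda_tM}_{Q}.\tag{7}$$

Let $h_t=W_VY_t^\top$. The loss equals $\sqrt{dr}\sum_t\langle h_t,\mu_t\rangle$, and $\mathbb E\,h_th_u^\top=\sigma_V^2\dot\Sigma_{tu}I_d$. Since $W_V$ is independent of $Z_Q$ and $Z_K$,

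$$\dot r_{\rm in}=\frac{\sigma_V^2}T\sum_{t,u}\dot\Sigma_{tu}\cdot\frac1d\,\mathbb E\sum_s\Big\langle\frac{\partial\mu_t}{\partial x_s},\frac{\partial\mu_u}{\partial x_s}\Big\rangle .\tag{8}$$

The gradient of the loss in $M$ is $\sqrt{dr}\,\beta\sum_t\Lambda_th_tx_t^\top$. With $\widehat\Sigma_{tu}=\langle Z_Q^\top x_t,Z_Q^\top x_u\rangle/m$, the chain rule gives

$$\begin{aligned}\dot r_{W_Q}&=\frac dm\sigma_K^2\sigma_V^2r^3\sum_{t,u}\dot\Sigma_{tu}\Sigma_{tu}\,\frac1m\mathbb E\langle\Lambda_tZ_K,\Lambda_uZ_K\rangle,\\ \dot r_{W_K}&=\frac dm\sigma_Q^2\sigma_V^2r^3\sum_{t,u}\dot\Sigma_{tu}\,\mathbb E\big[\widehat\Sigma_{tu}\langle\Lambda_t,\Lambda_u\rangle\big],\\ \dot r_{W_V}&=r\sum_{t,u}\dot\Sigma_{tu}\,\mathbb E\langle\mu_t,\mu_u\rangle .\end{aligned}\tag{9}$$

### C.2 Attention Gradient Recurrence

**Conditioning on two queries.** Fix $t,u$, possibly equal. Let the columns of $P\in\mathbb R^{d\times k}$, $k\le2$, be an orthonormal basis of $\operatorname{span}(x_t,x_u)$. Put

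$$e_p=P^\top x_p\ \ (p=t,u),\qquad S=P^\top Z_QZ_Q^\top P/m,\qquad \Delta=\|S-I\|_{\rm op},\qquad B=MP .$$

Then $G_{ps}=\beta x_s^\top Be_p$ and $\widehat\Sigma_{tu}=e_t^\top Se_u$.

The matrix $Z_Q^\top PS^{-1/2}/\sqrt m$ has orthonormal columns. Let $\Omega$ be $Z_K$ times this matrix. Then $\Omega$ is a standard Gaussian $d\times k$ matrix independent of $Z_Q$, and

$$B=\Omega S^{1/2},\qquad \mathbb E[Z_KZ_K^\top\mid Z_Q,\Omega]=\Omega\Omega^\top+(m-k)I_d .\tag{10}$$

Write $\mathbb E_S$ for expectation given $S$. Under it, the two logit rows are centered Gaussian with

$$\operatorname{Cov}(G_{ps},G_{p's'})=\beta^2\Sigma_{ss'}\,e_p^\top Se_{p'} .\tag{11}$$

At $S=I$ this is their law under $\mathbb E_\infty$.

Each entry of $S-I$ is an average of $m$ independent centered subexponential variables. Bernstein's inequality gives $\mathbb P(\sqrt m\Delta>y)\le Ce^{-y/C}$. We have $\kappa\le\sqrt{\varepsilon_0m}$. Hence, for any given absolute constant $C_1$, taking $\varepsilon_0$ small yields

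$$\mathbb E\big[\Delta^je^{C_1\kappa\Delta}\big]\lesssim m^{-j/2},\qquad 0\le j\le3 .\tag{12}$$

A *test function* is one of two kinds of function of the two logit rows:

- a linear combination $F$ of monomials of degree at most six in $A_t,A_u$, in which case $F^+$ is obtained by taking absolute values of the coefficients;
- the square root $F$ of such a combination with nonnegative coefficients, in which case $F^+=F$.

Below, $\partial_i$ denotes differentiation in one logit.

**Lemma C.1 (Relative derivative bounds).** *For a test function $F$ and $j\le4$,*

$$\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}F|\lesssim F^+ .$$

*Proof.* We have $\partial A_{ps}/\partial G_{pv}=A_{ps}(\delta_{sv}-A_{pv})$, and each row of $A$ sums to one. So the first derivatives of a monomial $F$ of degree $n$ expand into signed monomials of degree at most $n+1$. Their absolute values, summed over all logits, total at most $2nF$. Iteration and linearity prove the claim for polynomials.

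A polynomial with nonnegative coefficients is either identically zero or everywhere positive. In the second case, the chain rule gives the claim for its square root. ∎

**Lemma C.2 (Multiplicative comparison).** *For a test function $F$, let $\mathcal D_F$ be the derivative of $S\mapsto\mathbb E_SF$ at $I$. Then*

$$\big|\mathbb E_SF-\mathbb E_\infty F-\mathcal D_F(S-I)\big|\lesssim\beta^4\Delta^2e^{C\beta^2\Delta}\,\mathbb E_\infty F^+ .\tag{13}$$

*Moreover,*

$$\mathbb E\big[(1+\Delta)^4F^+\big]\lesssim\mathbb E_\infty F^+,\tag{14}$$

$$|\mathbb EF-\mathbb E_\infty F|\lesssim\frac{\beta^4}m\,\mathbb E_\infty F^+,\qquad \big|\mathbb E[(\widehat\Sigma_{tu}-\Sigma_{tu})F]\big|\lesssim\frac{\beta^2}m\,\mathbb E_\infty F^+ .\tag{15}$$

*Proof.* Put $S_y=I+y(S-I)$ for $y\in[0,1]$. The covariance (11) is affine in $y$, and its derivative $\mathsf K$ has entries bounded by $\beta^2\Delta$. The Gaussian interpolation formula, which also holds for singular covariances, states that

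$$\frac{d}{dy}\mathbb E_{S_y}F=\frac12\sum_{i,j}\mathsf K_{ij}\,\mathbb E_{S_y}\partial_i\partial_jF .$$

Applying it once or twice and using Lemma C.1 gives

$$\Big|\frac{d^j}{dy^j}\mathbb E_{S_y}F\Big|\lesssim(\beta^2\Delta)^j\,\mathbb E_{S_y}F^+,\qquad j=1,2 .$$

The case $j=1$, applied to $F^+$, and Grönwall's inequality give $\mathbb E_{S_y}F^+\le e^{C\beta^2\Delta}\mathbb E_\infty F^+$. With (12) this proves (14). Taylor's formula proves (13). We also have $|\mathcal D_F(S-I)|\lesssim\beta^2\Delta\,\mathbb E_\infty F^+$.

Since $\mathbb ES=I$, averaging (13) gives the first bound in (15). For the second, $\widehat\Sigma_{tu}-\Sigma_{tu}$ is centered and bounded by $\Delta$. The expectation is therefore $O(\beta^2/m+\beta^4/m^{3/2})\,\mathbb E_\infty F^+$, and $\beta^2\le\sqrt m$. ∎

**Lemma C.3 (Reused keys).** *Let $\Psi>0$ be a smooth function of the two logit rows with $\sum_i|\partial_i\ln\Psi|\lesssim1$. Let $D$ be $\Lambda_t$, $\Lambda_u$, or a constant matrix with $d$ columns. Then*

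$$\mathbb E_S\big[\Psi\|D\Omega\|^2\big]\lesssim\kappa(1+\Delta)\,\mathbb E_S\big[\Psi\|D\|^2\big].$$

*Proof.* Fix a column $g$ of $\Omega$, and condition on the other column if there is one. The logits of row $p$ are $b_p\langle x_s,g\rangle$ plus constants, where $|b_p|\le b:=\beta\sqrt{1+\Delta}$. Hence $\|\nabla_g\ln\Psi\|\lesssim b$.

For a matrix field, write $(\operatorname{div}D)_i=\sum_j\partial D_{ij}/\partial g_j$. We claim that

$$\|\nabla_gD\|\le2b\|D\|,\qquad \|\operatorname{div}D\|\le2b\|D\| .$$

This is trivial for constant $D$. For $D=\Lambda_p$, put $\xi_s=x_s-\mu_p$. Then $\nabla_g\Lambda_p=b_p\sum_sA_{ps}\xi_s^{\otimes3}$, so

$$\|\nabla_g\Lambda_p\|^2=b_p^2\sum_{s,v}A_{ps}A_{pv}\langle\xi_s,\xi_v\rangle^3\le4b^2\|\Lambda_p\|^2 .$$

The $x_s$ are unit vectors, so $\|\xi_s\|^2=1-\|\mu_p\|^2-2\langle\mu_p,\xi_s\rangle$. It follows that

$$\operatorname{div}\Lambda_p=b_p\sum_sA_{ps}\|\xi_s\|^2\xi_s=-2b_p\Lambda_p\mu_p ,$$

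which proves the claim.

Now set $\widetilde D=\Psi^{1/2}D$. Its gradient and divergence both have norm $O(b\|\widetilde D\|)$. Two Gaussian integrations by parts give the standard divergence inequality

$$\mathbb E\big(\langle f,g\rangle-\operatorname{div}f\big)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}\big[(\nabla f)^2\big]\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|^2 .$$

It applies to each row $f$ of $\widetilde D$, since these rows and their derivatives grow at most exponentially. Summing over rows gives $\mathbb E\|\widetilde Dg\|^2\lesssim(1+b^2)\,\mathbb E\|\widetilde D\|^2$. Finally, sum over the columns of $\Omega$. ∎

#### C.2.1 Input Gradient

*Proof of Theorem 3.1.* Insert (7) into (8). For each pair $(t,u)$, we evaluate the contributions to the factor that multiplies $\dot\Sigma_{tu}$.

**V path.** By (15), this contribution is $\mathbb E\langle A_t,A_u\rangle=(1+O(\varepsilon))U_{tu}$.

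**Q path.** This occurs only for $t=u$, so $k=1$. The matrix $Z_Q^\top(I-PP^\top)$ is independent of $(Z_Q^\top P,Z_K)$. Averaging over it and then using (10) gives

$$\frac{\beta^2}d\mathbb E\|\Lambda_tM\|^2=\frac{\beta^2}d\mathbb E\|\Lambda_tB\|^2+\beta^2\,\frac{d-1}{dm}\,\mathbb E\big[(m-1)\|\Lambda_t\|^2+\|\Lambda_t\Omega\|^2\big].$$

Lemma C.3 with $\Psi=1$ and (14) bound both $\mathbb E\|\Lambda_tB\|^2$ and $\mathbb E\|\Lambda_t\Omega\|^2$ by $C\kappa N_{tt}$. By (15), the contribution is $(1+O(\varepsilon))\beta^2N_{tt}$.

**K path.** Let $F$ be the polynomial in (1). The contribution is $\beta^2\,\mathbb E[\langle Be_t,Be_u\rangle F]/d$. Integrating by parts twice gives

$$\mathbb E_S\big[\langle Be_t,Be_u\rangle F\big]=d\,\widehat\Sigma_{tu}\,\mathbb E_SF+\beta^2\sum_{p,s,p',s'}\Sigma_{ss'}(e_t^\top Se_p)(e_u^\top Se_{p'})\,\mathbb E_S\frac{\partial^2F}{\partial G_{ps}\partial G_{p's'}} .$$

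By Lemma C.1, the last term is $O(\beta^2(1+\Delta)^2\mathbb E_SF^+)$. Equations (14) and (15) show that the contribution is

$$\beta^2\Sigma_{tu}H_{tu}+O(\varepsilon)\,\beta^2|\Sigma_{tu}|H^+_{tu}+O\Big(\frac{\beta^4}m+\frac{\beta^4}d\Big)H^+_{tu}.$$

The last error is $O(\varepsilon)U_{tu}$.

**V–K cross terms.** Each of the two terms has the form

$$\frac1d\,\mathbb E\sum_{s,v}A_{ts}A_{us}A_{uv}(G_{us}-G_{uv}).$$

For a monomial $F$, one integration by parts and Lemma C.1 give $|\mathbb E_S[G_{us}F]|\lesssim\beta^2(1+\Delta)\mathbb E_SF$. The monomials above sum to $\langle A_t,A_u\rangle$. By (14), the term is $O(\beta^2/d)U_{tu}$.

**Cross terms with Q.** Up to exchanging $t$ and $u$, these add up to

$$\mathcal C_{tu}=\frac\beta d\,\mathbb E\Big[A_{tu}\big\langle I_d+\beta(x_u-\mu_t)(Be_t)^\top,\ \Lambda_uM\big\rangle\Big].$$

Condition on $(Z_Q^\top P,Z_K)$. Every factor except the displayed $M$ is then fixed, and the conditional mean of $M$ is $BP^\top$. Therefore

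$$|\mathcal C_{tu}|\lesssim\frac\beta d\,\mathbb E\Big[(1+\Delta)A_{tu}\|\Lambda_u\Omega\|\big(1+\beta\|P^\top\Omega\|\big)\Big].$$

Put $\Psi=A_{tu}\|\Lambda_u\|$, which is a test function of the second kind. If it vanishes identically, then $\mathcal C_{tu}=0$. Otherwise, Lemma C.1 shows that both $\Psi$ and $\Psi/\|\Lambda_u\|^2$ are admissible weights in Lemma C.3. By Cauchy–Schwarz,

$$\begin{aligned}\mathbb E_S\Big[A_{tu}\|\Lambda_u\Omega\|\big(1+\beta\|P^\top\Omega\|\big)\Big]&\le\Big(\mathbb E_S\Big[\Psi\frac{\|\Lambda_u\Omega\|^2}{\|\Lambda_u\|^2}\Big]\Big)^{1/2}\Big(\mathbb E_S\big[\Psi(1+\beta\|P^\top\Omega\|)^2\big]\Big)^{1/2}\\&\lesssim\kappa^{3/2}(1+\Delta)\,\mathbb E_S\Psi .\end{aligned}$$

With (14), this gives $|\mathcal C_{tu}|\lesssim\kappa^{3/2}d^{-1}\,\mathbb E_\infty[\beta A_{tu}\|\Lambda_u\|]$.

It remains to sum this bound. For suitable signs, $\sum_t|\dot\Sigma_{tu}|A_{tu}=\langle Y_u,\sum_t\pm A_{tu}Y_t\rangle/d$. Hence

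$$\Big(\sum_t|\dot\Sigma_{tu}|A_{tu}\Big)^2\le\dot\Sigma_{uu}\sum_{t,t'}|\dot\Sigma_{tt'}|A_{tu}A_{t'u}.$$

The arithmetic–geometric mean inequality now yields

$$2\sum_{t,u}|\dot\Sigma_{tu}|\,\beta A_{tu}\|\Lambda_u\|\le\sum_{t,t'}|\dot\Sigma_{tt'}|\langle A_t,A_{t'}\rangle+\beta^2\sum_u\dot\Sigma_{uu}\|\Lambda_u\|^2 .$$

Taking $\mathbb E_\infty$ shows that these cross terms contribute $O(\kappa^{3/2}/d)\mathcal R^+$ to (8).

**Combining the paths.** The leading terms sum to $\mathcal R$, and the errors sum to $O(\varepsilon)\mathcal R^+$. ∎

*Proof of Corollary 3.2.* In the symmetric case, $J_t\mathbf 1=0$ gives $J_t\Sigma=(1-c)J_t$. After each logit row is centered, rows $t$ and $u$ have cross-covariance $\gamma\Sigma_{tu}(I-\mathbf 1\mathbf 1^\top/T)$. Softmax is unchanged by centering. So, with $\rho=\Sigma_{tu}$,

$$U_{tu}=\mathrm U_{\gamma,\rho},\qquad H_{tu}=(1-c)\mathrm J_{\gamma,\rho},\qquad N_{tu}=(1-c)^2\mathrm J_{\gamma,\rho}.$$

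This reduction is the one used by Anonymous (2026), and it gives (2). The inner products in (1) lie in $\{0,1-c,2(1-c)\}$. Thus $\mathcal R^+=\mathcal R$ when $c,\dot c\ge0$, which proves the upper bound.

For the lower bound, independence of the rows gives $\mathrm U_{\gamma,0}=1/T$. Theorem 4.1(a), whose proof does not use this corollary, then gives $\chi_\infty\to1$. The cross terms in the preceding proof are $O(\kappa^{3/2}/d)\mathcal R$, which is negligible as $d\to\infty$. The Q and K paths contribute squared norms, which are nonnegative. Hence

$$\liminf\chi\ge\liminf\,(T-1)\,\mathbb E\langle A_1,A_2\rangle .$$

Take $P=(x_1,x_2)$. Given $S$, the pairs $(G_{1s},G_{2s})$ are i.i.d. $\mathcal N(0,\gamma S)$. The law of large numbers gives $T\langle A_1,A_2\rangle\to e^{\gamma S_{12}}$. The variable $S_{12}$ is symmetric with variance $1/m$. By Fatou's lemma,

$$\liminf\chi\ge\mathbb E\cosh(\gamma S_{12})\ge1+\frac{\gamma^2}{2m}.\qquad∎$$

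#### C.2.2 Weight Gradients

*Proof of Proposition 5.1.* We evaluate the three expressions in (9).

**V weights.** Use $\langle\mu_t,\mu_u\rangle=c+(1-c)\langle A_t,A_u\rangle$ and (15).

**Q weights.** By (10),

$$\mathbb E\langle\Lambda_tZ_K,\Lambda_uZ_K\rangle=(m-k)\,\mathbb E\langle\Lambda_t,\Lambda_u\rangle+\mathbb E\langle\Lambda_t\Omega,\Lambda_u\Omega\rangle .$$

Expand the last term using the second form of $\Lambda_t$ in (6). Each summand is $\frac14F\langle\xi,\xi'\rangle\langle\Omega^\top\xi,\Omega^\top\xi'\rangle$, where $F$ is a monomial and $\xi,\xi'$ are differences of tokens. Apply Cauchy–Schwarz and Lemma C.3 with $\Psi=F$ and $D=\xi^\top,\xi'^\top$. The conditional expectation of the summand is then at most

$$C\kappa(1+\Delta)\,|\langle\xi,\xi'\rangle|\,\|\xi\|\|\xi'\|\ \mathbb E_SF$$

in absolute value. If $\langle\xi,\xi'\rangle\ne0$, then $\|\xi\|\|\xi'\|=2(1-c)\le2|\langle\xi,\xi'\rangle|$. Summing and using (14) gives $|\mathbb E\langle\Lambda_t\Omega,\Lambda_u\Omega\rangle|\lesssim\kappa N_{tu}$. Together with (15), this proves the query formula.

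**K weights.** By (15),

$$\mathbb E\big[\widehat\Sigma_{tu}\langle\Lambda_t,\Lambda_u\rangle\big]=(1+O(\varepsilon))\Sigma_{tu}N_{tu}+O(\beta^2/m)N_{tu}.$$

For $t=u$, the last error is absorbed in $O(\varepsilon)$. The pairs $t\ne u$ add $O(\beta^2/m)(T-1)\dot c\,\mathrm J_{\gamma,c}$ to the bracket in $\mathcal W$. Cauchy–Schwarz gives $\mathrm J_{\gamma,c}\le\mathrm J_{\gamma,1}$, and the stated relative error follows.

**The ratio.** Let $c=0$ and $P=(x_1,x_2)$, and allow constants to depend on the fixed $\gamma$. The pairs $t\ne u$ add exactly $(T-1)\dot c\,\mathbb E[S_{12}F]$ to the bracket, where $F=\langle J_1,J_2\rangle$.

The variable $S_{12}$ is centered, has variance $1/m$, and is uncorrelated with $S_{11}$ and $S_{22}$. At $S=I$ the two rows are independent. Also $F\le2\langle A_1,A_2\rangle$, so $\mathbb E_\infty F\le2/T$. Equations (12) and (13) give

$$\mathbb E[S_{12}F]=\frac\gamma m\sum_v\Big\|\mathbb E_\infty\frac{\partial J_1}{\partial G_{1v}}\Big\|^2+O\Big(\frac1{m^{3/2}T}\Big).$$

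The tensor $\mathbb E_\infty\,\partial(J_1)_{ij}/\partial G_{1v}$ is symmetric, invariant under permutations of the keys, and sums to zero in each index. Its diagonal entries are $q/T$, where $q=\mathbb E\sum_ia_i(1-a_i)(1-2a_i)$. Its other entries are therefore $-q/(T(T-1))$ when exactly two indices agree, and $2q/(T(T-1)(T-2))$ when all three differ.

By Theorem 4.1(a), $\mathrm U_{\gamma,1}\sim\mathrm J_{\gamma,1}\sim e^\gamma/T$. So $q\to1$, and the squared norm of the tensor is asymptotic to $1/T$. The key bracket is thus asymptotic to $e^\gamma/T+\dot c\gamma/m$, while the query bracket is asymptotic to $e^\gamma/T$. This proves (5). ∎

### C.3 Pre-Norm Stack

*Proof of Theorem 3.3.* Constants here may depend on the fixed data.

**A forward tangent.** Fix $\tau$ and $w\in\mathbb R^T$, and let $k_0=\lfloor\tau L\rfloor$. Take $g\sim\mathcal N(0,I_d)$ independent of all weights. Put $\Xi^{k_0}=wg^\top$, and let $\Xi^k$ be the derivative of $X^k$ with respect to $X^{k_0}$ in this direction.

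Stack $X^k/\sqrt d$ and $\Xi^k/\sqrt d$ into $\mathsf X_k\in\mathbb R^{2T\times d}$, and let $\mathsf G_k=\mathsf X_k\mathsf X_k^\top$. The matrix $\mathsf X_k$ is independent of layer $k$. Call its rows $p_t$ and $\xi_t$. The normalized tokens $x_t=p_t/\|p_t\|$ have tangents $\eta_t=(\xi_t-\langle x_t,\xi_t\rangle x_t)/\|p_t\|$. The tangents of the logits and means are

$$\delta G_{ts}=\beta(\eta_s^\top Mx_t+x_s^\top M\eta_t),\qquad \delta\mu_t=\sum_sA_{ts}\eta_s+\sum_s(J_t\,\delta G_t^\top)_s\,x_s .$$

Let $\mathsf F_k$ have rows $\mu_t$ and $\delta\mu_t$. Then

$$\mathsf X_{k+1}=\mathsf X_k+\frac{\sigma_V}{\sqrt{Ld}}\,\mathsf F_kZ_V,\tag{16}$$

where $Z_V$ is standard Gaussian and independent of $(\mathsf X_k,\mathsf F_k)$.

**Drift of the Gram matrix.** Work on the set of positive semidefinite (PSD) matrices $\mathsf G$ whose first $T$ diagonal entries are positive. By the formulas above, $\mathsf F_k\mathsf F_k^\top$ is a smooth function of $\mathsf G_k$ and $\mathsf M=\mathsf X_kM\mathsf X_k^\top$. This function does not depend on $d$, $d_h$ or $L$. It and its derivatives grow at most quadratically in $\mathsf M$, locally uniformly in $\mathsf G_k$.

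Given the past, $\mathsf M$ has the law of $\mathsf G_k^{1/2}\mathsf Z\,\mathsf G_k^{1/2}$. Here $\mathsf Z$ is $d_h^{-1/2}$ times a sum of $d_h$ independent outer products of two independent standard Gaussian vectors in $\mathbb R^{2T}$. By the central limit theorem, $\mathsf Z$ converges in law to a standard Gaussian matrix, and each of its moments stays bounded.

It follows that the conditional mean of $\mathsf G_{k+1}-\mathsf G_k$ is $L^{-1}\mathsf v_{d_h}(\mathsf G_k)$, where $\mathsf v_{d_h}=\sigma_V^2\,\mathbb E[\mathsf F\mathsf F^\top]$, and that $\mathsf v_{d_h}$ converges to a limit $\mathsf v$ uniformly on compact sets. In the limit, $\mathsf M$ is Gaussian with covariance $\mathsf G\otimes\mathsf G$. Gaussian interpolation therefore shows that $\mathsf v$ is locally Lipschitz, including at singular $\mathsf G$.

Suppose that $\mathsf G=\operatorname{diag}(R,\Theta)$ is block diagonal. Then every $\eta_t$ is orthogonal to every $x_s$, and the $\eta_t$ have Gram matrix $\widetilde\Theta=D\Theta D$. In the Gaussian limit, $\delta G$ is centered and independent of $G$, with

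$$\mathbb E\,\delta G_{ts}\,\delta G_{uv}=\beta^2\big(\Sigma_{tu}\widetilde\Theta_{sv}+\widetilde\Theta_{tu}\Sigma_{sv}\big).$$

Consequently $\mathbb E\langle\mu_t,\delta\mu_u\rangle=0$, and

$$\mathbb E\langle\delta\mu_t,\delta\mu_u\rangle=\mathbb E_\infty\big[A_t\widetilde\Theta A_u^\top+\beta^2\Sigma_{tu}\operatorname{tr}(J_t\Sigma J_u\widetilde\Theta)\big]+\beta^2\widetilde\Theta_{tu}N_{tu}.$$

In terms of the adjoint $\mathcal B_\Sigma^*$, this says

$$\mathsf v(\operatorname{diag}(R,\Theta))=\operatorname{diag}\big(\sigma_V^2\,\mathbb E_\infty[A\Sigma A^\top],\ \mathcal B_\Sigma^*(D\Theta D)\big).$$

The map $\mathcal B_\Sigma^*$ sends PSD matrices to expected Gram matrices. So it preserves the PSD cone, and by duality so does $\mathcal B_\Sigma$.

The right side of the equation for $R$ in (3) is PSD, with entries bounded by $\sigma_V^2$. Picard iteration within $\{R\succeq R_0\}$ therefore gives a unique solution on $[0,1]$. The linear equation $\Theta'=\mathcal B_\Sigma^*(D\Theta D)$ with $\Theta(\tau)=ww^\top$ has a PSD solution on $[\tau,1]$. Thus $\operatorname{diag}(R,\Theta)$ solves $\mathsf G'=\mathsf v(\mathsf G)$.

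**Convergence of the Gram matrix.** We use the fluid-limit argument of Kurtz (1970). Stop the chain when it leaves a compact neighborhood of this solution. Before that time, the terms of $\mathsf G_{k+1}-\mathsf G_k$ that are linear in $Z_V$ have second moment $O(1/(Ld))$. The quadratic term has second moment $O(L^{-2})$. The martingale part thus has total variance $O(1/d+1/L)$.

Doob's inequality and the discrete Grönwall inequality show that $\mathsf G_k$ follows the solution uniformly in probability, provided that its initial value converges. In particular, the probability of stopping tends to zero.

Taking $\tau=0$ and $w=0$ proves the forward claim. For general $\tau$ and $w$, the forward claim and the independence of $g$ give $\mathsf G_{k_0}\to\operatorname{diag}(R(\tau),ww^\top)$. So the convergence holds in that case as well.

**From tangents to gradients.** Let $\zeta=\langle Y,\Xi^L\rangle/\sqrt d$. By (16), $\zeta$ is the sum of $w^\top Yg/\sqrt d$ and one increment per layer. Reveal each layer's QK weights before its value weights. Every summand is then conditionally centered Gaussian, and the conditional variances sum to

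$$\mathcal V=\frac{w^\top YY^\top w}d+\frac{\sigma_V^2}L\sum_{k=k_0}^{L-1}\sum_{t,u}\frac{\langle Y_t,Y_u\rangle}d\,\langle\delta\mu^k_t,\delta\mu^k_u\rangle .$$

Before stopping, replacing each term by its mean given the earlier layers changes the sum by a martingale of variance $O(1/L)$. Hence $\mathcal V\to v:=\langle\dot R_1,\Theta(1)\rangle$ in probability. The equations for $\dot R$ and $\Theta$ are adjoint, so $\langle\dot R,\Theta\rangle$ is constant in depth. Therefore $v=w^\top\dot R(\tau)w$.

Stop both sums just before the accumulated variance exceeds $v+1$, and call the results $\tilde\zeta$ and $\tilde{\mathcal V}$. They agree with $\zeta$ and $\mathcal V$ with probability tending to one. Conditional Gaussianity gives $\mathbb E\exp(iy\tilde\zeta+y^2\tilde{\mathcal V}/2)=1$ for every real $y$. By bounded convergence, $\mathbb Ee^{iy\zeta}\to e^{-y^2v/2}$.

On the other hand, the chain rule gives $\zeta=w^\top\dot X^{k_0}g/\sqrt d$, and $\dot X^{k_0}$ is independent of $g$. Thus

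$$\mathbb E\exp\Big(-\frac{y^2}2\cdot\frac{w^\top\dot X^{k_0}\dot X^{k_0\top}w}d\Big)=\mathbb Ee^{iy\zeta}\to e^{-y^2v/2}.$$

Convergence of Laplace transforms shows that $w^\top\dot X^{k_0}\dot X^{k_0\top}w/d\to v$ in probability. Polarization in $w$ completes the proof. ∎

## D Proofs for Attention Statistics

The notation introduced here is local to this appendix. Constants may depend on the parameter sequences, but not on $T$. Put $b=\sqrt\gamma$, $\ell=\sqrt{2\ln T}$ and $h=\phi/\Phi$. Let $v>0$ solve $T\phi(v)=v$, so that $v=\ell+O(\ln\ell/\ell)$.

Define a level $u$ in two cases:

- **Case I:** if $\limsup b/\ell\le1$, let $e^{bu}=Te^{b^2/2}\Phi(v-b)$.
- **Case II:** if $\gamma/\ln T\to\lambda>2$, let $u=v$.

Every sequence with $\gamma=O(\ln T)$ has a subsequence in one of these cases. In both, $u/b\to\vartheta$ whenever $\gamma/\ln T\to\lambda>0$.

### D.1 The Softmax Denominator

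**Lemma D.1.** *Fix $j\in\{1,2\}$, and let $W=\sum_{j<i\le T}e^{b(z_i-u)}$. In Case I, $W\to1$ in probability. In Case II, $W$ converges in law to a positive variable $W_*$ with $\mathbb Ee^{-\tau W_*}=\exp(-\Gamma(1-\vartheta)\tau^\vartheta)$. In both cases, $\mathbb EW^{-p}=O(1)$ for every $p>0$.*

*Proof.* Let $z^*=\max_{i>j}z_i$. For $0\le y\le v^2$, the Gaussian tail bound gives $T(1-\Phi(v-y/v))\ge e^{y/2}/C$. Hence

$$\mathbb P\big(v(v-z^*)>y\big)\le\exp(-e^{y/2}/C).$$

For $y=v^2+vw$ with $w>0$, the same probability is at most $(e^{-w^2/2}/2)^{T-j}$. Since $b=O(v)$ and $v^2=O(\ln T)$, integrating these bounds gives

$$\mathbb E\,e^{pb(v-z^*)}=O(1)\qquad\text{for every }p>0 .\tag{17}$$

In Case I, put

$$\delta=e^{b(v-u)}=h(v-b)/v .$$

Since $h(y)\le C(1+\max(-y,0))$, we have $\delta\to0$. The terms of $W$ with $z_i\le v$ lie in $[0,\delta]$, and their sum has mean $1-j/T$. This sum has variance at most $\delta$. By the Chernoff bound, it falls below $1/2$ with probability at most $e^{-1/(C\delta)}$.

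For $y\ge0$, the expected number of indices with $z_i>v+y/v$ is at most $e^{-y}$. The remaining terms of $W$ therefore sum to $\delta$ times a tight random variable. So $W\to1$. Finally, $W\ge\delta e^{b(z^*-v)}$, and Cauchy–Schwarz with (17) gives

$$\mathbb EW^{-p}\le2^p+O\big(\delta^{-p}e^{-1/(2C\delta)}\big)=O(1).$$

In Case II, the negative moments follow from $W\ge e^{b(z^*-v)}$ and (17). Since $v/b\to\vartheta\in(0,1)$, dominated convergence gives

$$T\,\mathbb E\big[1-e^{-\tau e^{b(z_1-v)}}\big]=\frac vb\int(1-e^{-\tau e^y})\,e^{-yv/b-y^2/(2b^2)}\,dy\to\Gamma(1-\vartheta)\tau^\vartheta .\tag{18}$$

This identifies the limiting Laplace transform. ∎

### D.2 Long-Sequence Asymptotics

*Proof of Theorem 4.1.*

**Removing one key.** Let $s(y)=1/(1+e^{-y})$, so that $s'=s(1-s)$. For $f\in\{s,s'\}$, define

$$I_f(w,w')=\mathbb E\big[f(b(z_1-u)-w)\,f(b(z_1'-u)-w')\big],\qquad I=I_s(0,0).$$

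Let $W,W'$ be the sums of Lemma D.1 for the two rows, with $j=1$. They are independent of $(z_1,z_1')$, and $a_1=s(b(z_1-u)-\ln W)$. We claim that

$$\mathrm U_{\gamma,\rho}=T\,\mathbb EI_s(\ln W,\ln W')\asymp TI,\qquad \mathrm J_{\gamma,\rho}=T\,\mathbb EI_{s'}(\ln W,\ln W')+O\big((TI)^2\big).\tag{19}$$

The first equality follows from exchangeability of the keys. The comparison with $TI$ follows from Lemma D.1 and

$$\min(1,e^{-w})\le\frac{s(y-w)}{s(y)}\le\max(1,e^{-w}).\tag{20}$$

For $\mathrm J$, the diagonal entries of the Jacobians give the stated main term. The off-diagonal entries give $T(T-1)\,\mathbb E[a_1a_2a_1'a_2']$. Let $\widetilde W,\widetilde W'$ be the sums with $j=2$. For $i=1,2$ we have $a_i\le s(b(z_i-u)-\ln\widetilde W)$, and likewise for $a_i'$. The off-diagonal part is thus at most $T^2\,\mathbb E[I_s(\ln\widetilde W,\ln\widetilde W')^2]$. By (20) and the negative moments, this is $O((TI)^2)$.

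**Part (a) and the boundary case of (b).** Write $f(y)=e^y\tilde f(y)$. For both choices of $f$, the function $\tilde f$ decreases from $1$ to $0$. An exponential change of measure gives

$$TI_f(w,w')=\frac{e^{\rho\gamma-w-w'}}{T\,\Phi(v-b)^2}\ \mathbb E\big[\tilde f(bz_1+\alpha-w)\,\tilde f(bz_1'+\alpha-w')\big],$$

where $\alpha=(\frac12+\rho)\gamma-\ln T-\ln\Phi(v-b)$.

In both situations $\Phi(v-b)\to1$ and $W,W'\to1$, and $1/(WW')$ is uniformly integrable. In (a), $\alpha\le-(\ln T)/C$ and $b=O(\sqrt{\ln T})$, so the expectation tends to $1$. In the boundary case, $\alpha\to0$ and $b\to\infty$, so it tends to

$$\mathbb P(z_1<0,\ z_1'<0)=\frac14+\frac{\arcsin\rho}{2\pi}.$$

Finally, $\rho\gamma\le\frac23\ln T$ for large $T$. So $TI\to0$, and the error in (19) is negligible.

**The rest of part (b).** Put $Q(y,y')=\frac{y^2-2\rho yy'+y'^2}{2(1-\rho^2)}$ and $\theta_T=\nu u/b$, so that $\theta_T\to\theta$. Expanding the bivariate Gaussian density at $(u,u)$ gives

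$$I_f(w,w')=\frac{e^{-\nu u^2}}{2\pi b^2\sqrt{1-\rho^2}}\iint f(y-w)f(y'-w')\,e^{-\theta_T(y+y')-Q(y,y')/b^2}\,dy\,dy' .$$

Write $\hat f(\theta)=\int f(y)e^{-\theta y}dy$. This equals $\pi/\sin(\pi\theta)$ for $f=s$, and $\theta\pi/\sin(\pi\theta)$ for $f=s'$. Since $Q\ge0$, the double integral is at most $e^{-\theta_T(w+w')}\hat f(\theta_T)^2$. It converges to $e^{-\theta(w+w')}\hat f(\theta)^2$, locally uniformly in $(w,w')$. Lemma D.1 supplies tightness and uniform integrability, so

$$\mathbb EI_f(\ln W,\ln W')\sim\frac{e^{-\nu u^2}\,\hat f(\theta)^2}{2\pi\gamma\sqrt{1-\rho^2}}\ \mathbb E(WW')^{-\theta}.\tag{21}$$

Suppose $\lambda\le2$. The last expectation tends to $1$, and $u=b\vartheta+\ln\Phi(v-b)/b$. Hence

$$T^2e^{-\nu u^2}\sim T^{\psi}\,\Phi(v-b)^{-2\theta}.$$

The factor $\Phi(v-b)$ tends to $1$ for $\lambda<2$ and to $1/2$ for $\lambda=2$. This gives the stated values of $K$.

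Suppose $\lambda>2$. The equation $T\phi(v)=v$ gives $T^2e^{-\nu u^2}\sim T^\psi(4\pi\ln T)^\nu$. In particular $TI\to0$, because $\psi<1$. With $\eta=e^{b(z_1-v)}$ and $\eta'=e^{b(z_1'-v)}$, we have

$$T\,\mathbb E\big[(1-e^{-\tau\eta})(1-e^{-\tau'\eta'})\big]=O(TI)\to0 .$$

Together with (18), this shows that the joint Laplace transform of $(W,W')$ factors in the limit. So $\mathbb E(WW')^{-\theta}\to(\mathbb EW_*^{-\theta})^2$, where

$$\mathbb EW_*^{-\theta}=\frac1{\Gamma(\theta)}\int_0^\infty\tau^{\theta-1}e^{-\Gamma(1-\vartheta)\tau^\vartheta}d\tau=\frac{\Gamma(1+\nu)}{\Gamma(1+\theta)\,\Gamma(1-\vartheta)^{\nu}} .$$

In all three cases $TI\to0$. Substituting (21) into (19) proves (b).

**Part (c).** We have $s(y)\asymp e^{\min(y,0)}$. Substitute $(z_1,z_1')=(by,by')$ in the integral defining $I$. Laplace's method gives

$$-\frac{\ln I}\gamma\to\min_{y,y'}\big[Q(y,y')+(\vartheta-y)_++(\vartheta-y')_+\big],$$

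since the objectives converge locally uniformly and have uniform quadratic growth. The objective is convex and symmetric, so its minimum lies on the diagonal. There it equals $y^2/(1+\rho)+2(\vartheta-y)_+$, which is minimized at $y=\min(\vartheta,1+\rho)$. The minimum value is $(2-\psi)/\lambda$. Now use $\mathrm U\asymp TI$.

**Part (d).** For $\rho=1$ we have $W=W'$ and

$$TI_f(w,w)=\frac{T\phi(u)}b\int f(y-w)^2\,e^{-yu/b-y^2/(2b^2)}\,dy .\tag{22}$$

We are in Case I, with $u/b\to1$. Direct integration gives $\int s(y)^2e^{-y}dy=1$ and $\int s'(y)^2e^{-y}dy=1/3$. As in (21), the main terms in (19) are therefore asymptotic to $T\phi(u)/b$ and $T\phi(u)/(3b)$.

Since $u=v-(\ln\delta)/b$,

$$\frac{T\phi(u)}b=\frac vb\,\delta^{v/b}\,e^{-(\ln\delta)^2/(2b^2)} .$$

We check that this is asymptotic to $\delta$.

- If $-1\le x\le\ell^{1/4}$, then $|v/b-1|=O(\ell^{-3/4})$ and $|\ln\delta|=O(\ell^{1/2})$.
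- If $x<-1$, then $\delta\asymp|x|/\ell\asymp|v/b-1|\to0$ and $|\ln\delta|=O(\ln\ell)$.

In both cases $(v/b-1)\ln\delta\to0$ and $(\ln\delta)/b\to0$, as required.

Finally, $|(\ln h)'(y)|=|y+h(y)|\le C(1+\max(y,0))$, and $v-b=x+O(\ln\ell/\ell)$. So $\delta\sim h(x)/\ell$. This tends to zero, so the error in (19) is negligible, and (d) follows.

**Part (e).** By passing to subsequences, it suffices to treat three situations.

*First, suppose $x>\ell^{1/4}$.* Then $\omega=-\infty$. For $0\le p\le2$ we have $s(y)^2\le e^{py}$, so

$$\mathrm J_{\gamma,1}\le2\,\mathrm U_{\gamma,1}\le CT\,e^{p^2b^2/2-pbu}.$$

If $u>2b$, then $\gamma<\frac23\ln T$, and $p=2$ gives the bound $Ce^\gamma/T\le CT^{-1/3}$. If $u\le2b$, take $p=u/b$. Since $u=\ell+(x^2/2+\ln\Phi(v-b))/b$ and $b<\ell$, the bound is $CTe^{-u^2/2}\le Ce^{-x^2/2}$. Both bounds are $o(1/\ln T)$.

*Second, suppose (d) applies.* Then $\mathrm U_{\gamma,1}\to0$ and $\gamma\mathrm J_{\gamma,1}\sim\ell h(x)/3$. For $x\ge0$,

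$$\frac{\ell h(x)}3=\frac{e^{\omega_T}}{3\sqrt\pi\,\Phi(x)} .$$

If $\omega<\infty$, then $x\to\infty$ and $\Phi(x)\to1$, which gives the stated limit. If $\omega=\infty$, the expression diverges. For $x<0$, both $\omega_T$ and $\ell h(x)\ge\ell h(0)$ diverge.

*Third, suppose Case II holds.* Then $\omega=\infty$. In (22) the prefactor tends to $\vartheta>0$, and $\ln W$ is tight. The diagonal part of $\mathrm J_{\gamma,1}$ is therefore bounded away from zero. The off-diagonal part is nonnegative, so $\gamma\mathrm J_{\gamma,1}\to\infty$. ∎

### D.3 Consequences for the Gradient Multiplier

*Proof of Theorem 4.2.* For $0\le c<1$, the matrix $\Sigma$ has rank $T$, so $d\ge T$. Also $\beta^2=\gamma/(1-c)$. Hence $\varepsilon\to0$, and Corollary 3.2 gives $\chi\sim\chi_\infty$.

For (ii), the cross-row part of (2) equals $\dot c\,(T-1)/T$, because either $\dot c=0$, or $c=0$ and $\mathrm U_{\gamma,0}=1/T$. Theorem 4.1(e) gives the limit. Applying it along subsequences gives the divergence criterion.

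For (i), first assume the condition of (4). Then $\omega_T\to-\infty$, so the self terms in (2) vanish by Theorem 4.1(e). Theorem 4.1(a) evaluates the cross-row terms and gives (4). This step also applies when $c=c_T\to0$.

Next let $\gamma=\lambda\ln T$. The self terms are $O(\ln T)$. By Theorem 4.1(a) and (b), $T\mathrm J_{\gamma,c}\asymp T\mathrm U_{\gamma,c}=T^{\psi(\lambda,c)+o(1)}$, and $\psi>0$. The last term of (2) therefore dominates.

It remains to prove the criterion. Along any subsequence on which $\gamma$ is bounded, (4) shows that $\chi$ is bounded. If $\gamma\to\infty$, every subsequence has a further subsequence with $\gamma/\ln T\to\lambda\ge0$. Along it, $\chi\to\infty$ by (4) when $\lambda=0$, and by Theorem 4.1(c) when $\lambda>0$. ∎

*Proof of Corollary 4.3.* The map $\mathcal B_\Sigma$ preserves the PSD cone, as shown in Appendix C.3. Picard iteration in (3) therefore gives $\dot R(\tau)\succeq\dot R_1$, and hence $\mathcal B_\Sigma(\dot R(\tau))\succeq\mathcal B_\Sigma(\dot R_1)\succeq0$.

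The entries of $R'$ are bounded by $\sigma_V^2$. So, uniformly for $0\le\tau\le1/\ln T$, we have $r(\tau)\to r(0)$ and $c(\tau)\to c(0)$. The effective variance $\gamma(\tau)=\beta^2(1-c(\tau))$ then satisfies $\gamma(\tau)/\ln T\to\lambda$ uniformly on this interval.

Take traces in (3), integrate, and keep only this interval and the cross-row value term of (2). This gives

$$\frac{\dot r(0)}{\dot r(1)}\ge\int_0^{1/\ln T}\frac{\sigma_V^2\,(T-1)\,\dot c(1)}{r(\tau)}\ \mathrm U_{\gamma(\tau),c(\tau)}\,d\tau .$$

Apply Theorem 4.1(c) at a point $\tau=\tau_T$ that minimizes the integrand. The right side is at least $T^{\psi(\lambda,c(0))-o(1)}$. ∎
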